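# Minimax Rates for Stochastic Compositional Frank–Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $F(f(x),x)$ over a compact convex set, where $F$ is convex, Lipschitz and possibly non-smooth. The smooth map $f$ is observed with value and Jacobian noise having finite moments of orders $r_f,r_g\in(1,2]$. Chayti and Fakhouri (2026) analyzed a method based on a generalized linear minimization oracle (GLMO). We improve both of their rates to the optimal ones. For non-convex objectives, we determine the minimax generalized Frank–Wolfe gap after $N$ samples up to an absolute constant. Its exponent is $\min\{\frac{r_g-1}{3r_g-2},\frac{r_f-1}{r_f}\}$, and it is attained in expectation and with high probability using $O(\epsilon^{-2})$ GLMO calls. When the linearized models minorize the objective, a rank-two correction of momentum gives the optimal primal exponent $\min\{\frac{r_g-1}{r_g},\frac{r_f-1}{r_f}\}$. Under finite variance, this improves $N^{-1/3}$ to $N^{-1/2}$ without any smoothness of the samples. The lower bounds hold for all randomized algorithms.

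## 1 Introduction

Worst-group losses, conditional value at risk (CVaR) and exact penalties apply a non-smooth function to a vector of expectations. They are instances of the fully composite problem

$$\min_{x\in\mathcal X}\ \varphi(x):=F(f(x),x),\qquad f(x)=\mathbb E_\xi[\tilde f(x;\xi)]\in\mathbb R^n, \tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is convex and compact. A GLMO minimizes $F(z+Vx,x)$ over $\mathcal X$ for a given affine map $z+Vx$. It takes the place of linear minimization in the Frank–Wolfe method.

Chayti and Fakhouri (2026) combine this oracle with momentum estimates of $f$ and $\nabla f$. Put $s_f=1-1/r_f$, $s_g=1-1/r_g$, $a_g=s_g/(1+s_g)$ and $\theta_g=s_g/(1+2s_g)$. Their main theorem bounds the expected generalized Frank–Wolfe gap by $O(N^{-\theta_{\rm II}})$ after $N$ samples and $N$ GLMO calls, where

$$\theta_{\rm II}=\min\Big\{\theta_g,\ \frac{s_f(1+a_g)}{1+s_f(2+a_g)},\ s_f\Big\}. \tag{2}$$

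Their convex theorem has primal exponent $\min\{a_g,s_f\}$. They prove no lower bound, and they leave high-probability guarantees open.

**Where momentum loses.** The middle term of (2) comes from Jacobian errors accumulating in the value estimate along the trajectory. The trajectory can be long, but every iterate is within one diameter of the starting point. We therefore sample values only there, and transport them along straight segments. In the convex case, the loss comes from paying for the norm of the tracking error at each step. We show that only a bilinear form in that error matters, and that online learning can control it.

**Contributions.**

1. We remove the middle term of (2), use only $O(\epsilon^{-2})$ GLMO calls, and prove a high-probability bound (Theorem 1).
2. We raise the convex primal exponent to $\min\{s_g,s_f\}$ (Theorem 2). Under the usual sufficient condition for convexity, the gap has the same rate up to logarithms (Theorem 3).
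3. We prove matching lower bounds (Theorem 4). The non-convex bound in expectation is tight jointly in $N$, the curvature and both noise levels.

**Related work.** The fully composite formulation is due to Doikov and Nesterov (2022), and the deterministic GLMO method to Vladarean et al. (2023). For smooth compositions with finite variance, Jiang et al. (2026) reach gap $\epsilon$ with $O(\epsilon^{-4})$ samples and $O(\epsilon^{-2})$ linear minimizations. Their $O(\epsilon^{-2})$ convex bound also needs average smoothness. Lan and Zhou (2016) attain that convex bound for a single smooth expectation. Zhang and Lan (2020) attain it for non-smooth compositions, using proximal steps over $\mathcal X$ and Assumption 6 below.

The closest lower bound is the $\Omega(\epsilon^{-4})$ bound of Buzaglo and Kornowski (2026) for the classical Frank–Wolfe gap, proved for zero-respecting methods under finite variance. Zhang et al. (2020) treat heavy tails without constraints. Our construction adapts the randomly embedded, slowly revealed chains of Carmon et al. (2020) and Arjevani et al. (2023) to a ball and to an oracle that also returns values.

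We borrow several tools. Estimating function differences from gradients on a segment is central in Cutkosky et al. (2023). The robust variant uses metric medians (Hsu and Sabato, 2016) and a selection phase (Ghadimi and Lan, 2013). The convex method queries running averages, as in Cutkosky (2019), and keeps an auxiliary point outside $\mathcal X$, as in Thekumparampil et al. (2020) and Asgari and Neely (2022). Liu (2025) observed that adaptive online gradient descent tolerates heavy tails on bounded domains. Theorem 3 is an analogue of recursive regularization (Allen-Zhu, 2018).

## 2 Problem Setup and Assumptions

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. The symbol $\lesssim$ hides only absolute constants. We write $\varphi^*=\min_{\mathcal X}\varphi$ and $s=\min\{s_f,s_g\}$. The model at $y$ and the generalized Frank–Wolfe gap are

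$$m_y(x)=F\big(f(y)+\nabla f(y)(x-y),x\big),\qquad \Delta(y)=\varphi(y)-\min_{\mathcal X}m_y .$$

### 2.1 Assumptions

**Assumption 1 (Domain).** $\mathcal X$ is convex and compact, has diameter at most $D$, and contains a given point $y_0$.

**Assumption 2 (Outer function).** $F:\mathbb R^n\times\mathcal X\to\mathbb R$ is continuous and jointly convex. Each $F(\cdot,x)$ is $L_F$-Lipschitz.

**Assumption 3 (Inner map).** $\nabla f$ is $L$-Lipschitz on $\mathcal X$ in operator norm. Let $L_J\ge L$ be a Lipschitz constant in Frobenius norm.

**Assumption 4 (Oracle).** A query at $x\in\mathcal X$ uses a fresh independent sample and returns unbiased estimates $\tilde f,\tilde J$ with

$$\mathbb E\|\tilde f-f(x)\|^{r_f}\le\sigma_f^{r_f},\qquad \mathbb E\|\tilde J-\nabla f(x)\|^{r_g}\le\sigma_g^{r_g}.$$

The next two conditions appear only in the convex results.

**Assumption 5 (Model minorization).** $m_y\le\varphi$ on $\mathcal X$ for every $y\in\mathcal X$.

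**Assumption 6 (Compositional convexity).** Every $f_i$ is convex, and $F(u,x)$ is non-decreasing in $u_i$ whenever $f_i$ is not affine.

**Discussion.** Assumptions 1–5 are those of Chayti and Fakhouri for their better variant. Assumption 6 implies Assumption 5 and covers both sufficient conditions that they give for it.

### 2.2 Normalization

Our bounds depend on four scales, which we take to be positive:

$$C=L_FLD^2,\qquad C_J=L_FL_JD^2,\qquad \Sigma_f=L_F\sigma_f,\qquad \Sigma_g=L_FD\sigma_g .$$

Changing variables to $(x-y_0)/D$ and $L_Ff$ preserves objective values and gaps. From now on we assume $y_0=0$ and $D=L_F=1$. Then $(L,L_J,\sigma_f,\sigma_g)=(C,C_J,\Sigma_f,\Sigma_g)$.

## 3 Algorithms

### 3.1 Anchored values

Let $\operatorname{Jac}(x)$ be the mean of $B$ fresh Jacobian samples at $x$.

**Algorithm 1 (Anchored Frank–Wolfe).** Input: integers $H,B\ge1$. Set $T=H^2$.

1. Query $0$ a total of $TB$ times. Let $\hat z,\hat V$ be the mean value and mean Jacobian. Take $y_1\in\arg\min_{x\in\mathcal X}F(\hat z+\hat Vx,x)$.
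2. For $t=1,\dots,T$:
   - Set $V_t=\operatorname{Jac}(y_t)$.
   - If $H$ divides $t-1$, start a new epoch with $z_t=\hat z+\frac1H\sum_{i=1}^H\operatorname{Jac}(iy_t/H)\,y_t$. Otherwise set $z_t=z_{t-1}+V_t(y_t-y_{t-1})$.
   - Take $x_t\in\arg\min_{x\in\mathcal X}F(z_t+V_t(x-y_t),x)$ and set $y_{t+1}=y_t+(x_t-y_t)/H$.
3. Return $\hat y$ drawn uniformly from $y_1,\dots,y_T$.

### 3.2 Corrected momentum

Write $\bar x=(x,1)$ and

$$M(y)=\big[\nabla f(y),\ f(y)-\nabla f(y)y\big]\in\mathbb R^{n\times(d+1)},$$

so that $m_y(x)=F(M(y)\bar x,x)$. Let $\tilde M(y)$ be the same matrix formed from the means of $B$ fresh samples at $y$.

**Multipliers.** For a matrix $A$, the function $\psi_A(e)=\min_{x\in\mathcal X}F(A\bar x+e,x)$ is convex and 1-Lipschitz. A *$\lambda$-multiplier* for $A$ is a possibly random vector $\pi$ such that

$$\mathbb E\|\pi\|^2\le1,\qquad \psi_A(e)\ge\psi_A(0)+\langle\mathbb E\pi,e\rangle-\lambda\quad\text{for all }e. \tag{3}$$

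Any dual solution $\pi\in\partial\psi_A(0)$ of the GLMO qualifies. For maxima and CVaR, so do the dual weights that certify accuracy $\lambda$; the solver of Chayti and Fakhouri already computes them. If the GLMO returns only a minimizer, then $2n$ further calls and evaluations of $F$ produce a multiplier (Lemma 4).

**Online steps.** On a centered ball of radius $\varrho$, an *adaptive step* with loss vector $g_k$ moves $v_k$ to the projection of $v_k-\varrho g_k/(\sum_{i\le k}\|g_i\|^2)^{1/2}$, with $0/0=0$. This projection is a rescaling and does not involve $\mathcal X$.

**Algorithm 2 (Corrected Momentum Frank–Wolfe).** Input: integers $T,B\ge1$ and $\lambda>0$. Set $\beta=T^{-1/2}$ and $a_k=k(k+1)$.

1. Set $A_1=\tilde M(0)$, $w_1=0\in\mathbb R^{d+1}$ and $p_1=0\in\mathbb R^n$.
2. For $k=1,\dots,T$:
   - Take $x_k\in\arg\min_{x\in\mathcal X}F(A_k\bar x,x)$ and a $\lambda$-multiplier $\pi_k$ for $A_k$.
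   - Draw $\tilde M_k=\tilde M(y_{k-1})$. Set $y_k=y_{k-1}+\frac3{k+2}(x_k-y_{k-1})$.
   - With $\Omega_k=\pi_kw_k^\top-p_k\bar x_k^\top$, set
   $$A_{k+1}=(1-\beta)(A_k-\lambda\Omega_k)+\beta\tilde M_k .$$
   - Let $R_k=A_k-\tilde M_k$. Update $w_k$ by an adaptive step with radius $\sqrt2$ and loss $-a_kR_k^\top\pi_k$. Update $p_k$ by an adaptive step with radius $1$ and loss $a_kR_k\bar x_k$.
3. Return $y_T$.

Without the rank-two term $\lambda\Omega_k$, this is Polyak momentum on the linearization of $f$.

## 4 Convergence Analysis

The proofs are in Appendices B–E.

### 4.1 Non-Convex Convergence

Define

$$\mathcal R(N)=\frac C{\sqrt N}+\frac{C^{2\theta_g}\Sigma_g^{1-2\theta_g}}{N^{\theta_g}}+\frac{\Sigma_g}{N^{s_g}}+\frac{\Sigma_f}{N^{s_f}},\qquad H_\circ=\Big(\frac{CN^{s_g}}{\Sigma_g}\Big)^{1/(1+2s_g)}.$$

The second term of $\mathcal R(N)$ equals both $C/H_\circ$ and $\Sigma_g(H_\circ^2/N)^{s_g}$.

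**Theorem 1 (Non-convex convergence).** Let Assumptions 1–4 hold.

(i) Algorithm 1 makes $3H^2B$ queries and $H^2+1$ GLMO calls, and

$$\mathbb E\Delta(\hat y)\le\frac{7C}{2H}+\frac{20\Sigma_g}{B^{s_g}}+\frac{8\Sigma_f}{(H^2B)^{s_f}}. \tag{4}$$

For every $N\ge3$, a choice with $3H^2B\le N$ gives $\mathbb E\Delta(\hat y)\lesssim\mathcal R(N)$.

(ii) Let $\delta\in(0,1)$, $\ell=\lceil16\log(8/\delta)\rceil$ and $N\ge5\ell^2$. The robust variant in Appendix B.3 makes at most $N$ queries. With probability at least $1-\delta$, it satisfies

$$\Delta(\hat y)\lesssim\mathcal R(N)+\Sigma_f(\ell/N)^{s_f}+\Sigma_g(\ell^2/N)^{s_g}+C\ell^2/N. \tag{5}$$

**The exponent.** Taking $H\asymp N^{\theta_g}$ and $B\asymp N^{1-2\theta_g}$ requires only $r_g$ and gives the exponent $\min\{\theta_g,s_f\}$. This is strictly larger than $\theta_{\rm II}$ exactly when

$$1+a_g/2<r_f<2-1/r_g .$$

For $r_g=2$, the rate $N^{-1/4}$ now holds down to $r_f=4/3$, where (2) gives $N^{-4/19}$. For all moment orders, taking $H\asymp1+C/\epsilon$ and $B$ large enough reaches gap $\epsilon$ with $O(1+C^2/\epsilon^2)$ GLMO calls. Unlike the earlier bound, (4) involves neither the initial suboptimality nor $L_J$.

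**The cost of confidence.** If $\ell\le\min\{H_\circ,N^{1/4}\}$, the last two terms of (5) are absorbed by $\mathcal R(N)$. In that range, Theorem 4 shows that (5) is also optimal in $\delta\le1/4$.

### 4.2 Convex Convergence

**Theorem 2 (Primal error).** Under Assumptions 1–5, Algorithm 2 makes $(T+1)B$ queries and satisfies

$$\mathbb E\varphi(y_T)-\varphi^*\lesssim\Lambda:=\lambda+\frac{C_J^2}{\lambda T^{3/2}}+\sum_{i\in\{f,g\}}\lambda^{1-r_i}\Big(\frac{\Sigma_i}{(TB)^{s_i}}\Big)^{r_i}.$$

In particular, $B=1$ and $\lambda=T^{-s}$ give error $O(T^{-s})$. For any $B$, choosing $\lambda$ equal to the right side below gives

$$\mathbb E\varphi(y_T)-\varphi^*\lesssim\frac{C_J}{T^{3/4}}+\frac{\Sigma_g}{(TB)^{s_g}}+\frac{\Sigma_f}{(TB)^{s_f}}. \tag{6}$$

Under finite variance, error $\epsilon$ thus takes $O(\epsilon^{-2})$ samples and $O(\epsilon^{-4/3})$ GLMO calls with multipliers. Both counts are $O(\epsilon^{-3})$ in Chayti and Fakhouri.

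**Proof sketch.** The multiplier bounds the primal error by a bilinear expression in the tracking errors. This expression involves two unknown vectors: a minimizer and a dual direction. The sequences $w_k$ and $p_k$ learn them. What remains is a linear loss in $A_k$ with the observable gradient $\Omega_k$, and the correction is a gradient step on that loss.

**Theorem 3 (Gap for convex problems).** Let Assumptions 1–4 and 6 hold, and let $N\ge100$. A sequence of $O(\log N)$ runs of Algorithm 2, with at most $N$ queries in total, returns $\hat y$ with

$$\mathbb E\Delta(\hat y)\lesssim(C_J+\Sigma_f+\Sigma_g)\,N^{-s}(\log N)^{1+s}.$$

### 4.3 Lower Bounds

Here an algorithm is any randomized procedure that makes $N$ adaptive queries and outputs $\hat y\in\mathcal X$. It knows $F$ and $\mathcal X$ and has unlimited computation.

**Theorem 4 (Lower bounds).** There is an absolute constant $c>0$ such that the following holds for all $r_f,r_g,C,\Sigma_f,\Sigma_g$, all $N\ge1$ and every algorithm.

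(i) On some instance of Assumptions 1–4, $\ \mathbb P\big(\Delta(\hat y)\ge c\mathcal R(N)\big)\ge1/4$.

(ii) For every $\delta\in[e^{-2N},1/4]$, there is an instance with affine $f$ on which, with probability at least $\delta$,

$$\Delta(\hat y)=\varphi(\hat y)-\varphi^*\ge c\sum_{i\in\{f,g\}}\Sigma_i\Big(\frac{\log(1/\delta)}N\Big)^{s_i}.$$

In these instances $n=1$, $\mathcal X$ is a Euclidean ball, and each Jacobian sample is the derivative of the sampled function.

### 4.4 Summary of Results

The table lists exponents of $1/N$. Every entry in the last column is optimal by Theorem 4.

| Setting and measure | Chayti and Fakhouri | This work |
|---|---|---|
| Non-convex, expected gap | $\theta_{\rm II}$ | $\min\{\theta_g,s_f\}$ |
| Non-convex, gap with high probability | not covered | $\min\{\theta_g,s_f\}$ |
| Assumption 5, primal error | $\min\{a_g,s_f\}$ | $\min\{s_g,s_f\}$ |
| Assumption 6, expected gap | $\min\{a_g,s_f\}$ | $\min\{s_g,s_f\}$, up to logarithms |

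## 5 Conclusion

GLMO methods attain the optimal sample rates for (1), for every pair of moment orders, in both the non-convex and the convex setting. Access to projections would not improve these rates.

**Limitations and future work.** The lower bounds allow the dimension to grow with $N$ and count only samples. We do not claim that our GLMO counts are optimal. For convex problems with $F(u,x)=u$, Lan and Zhou (2016) need only $O(1/\epsilon)$ calls. The sharp dependence on the scales, and the robust variant, require knowing those scales. Theorem 3 loses logarithmic factors and assumes more than minorization. We have not tested the methods numerically.

## Appendix A. Auxiliary Inequalities

For $x,y\in\mathcal X$ and any $z,V$, Assumptions 1–3 give

$$\|f(x)-f(y)-\nabla f(y)(x-y)\|\le\tfrac C2\|x-y\|^2, \tag{7}$$

$$|F(z+V(x-y),x)-m_y(x)|\le\|z-f(y)\|+\|V-\nabla f(y)\|_{\rm op}. \tag{8}$$

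Lemmas 1–3 are standard.

**Lemma 1 (Means).** Let $\xi_1,\dots,\xi_B$ be independent centered Euclidean vectors with $\mathbb E\|\xi_i\|^r\le\sigma^r$, where $r\in(1,2]$. Then $\mathbb E\|\frac1B\sum\xi_i\|^r\le(2\sigma B^{1/r-1})^r$.

*Proof.* Symmetrization with independent signs $\varsigma_i$ and Jensen's inequality give
$$\mathbb E\Big\|\sum\xi_i\Big\|^r\le2^r\,\mathbb E\Big\|\sum\varsigma_i\xi_i\Big\|^r\le2^r\,\mathbb E\Big(\sum\|\xi_i\|^2\Big)^{r/2}\le2^rB\sigma^r.\qquad\square$$

**Lemma 2 (Medians).** Let $Y_1,\dots,Y_\ell$ be independent, with $\mathbb E\|Y_i-\mu\|\le\nu$ in some norm. Define their *median* as a $Y_i$ that is the center of a smallest ball containing more than half of the points. It is within $12\nu$ of $\mu$ with probability at least $1-e^{-\ell/8}$.

*Proof.* By Markov's and Hoeffding's inequalities, with this probability more than half of the points lie within $4\nu$ of $\mu$. The selected ball then has radius at most $8\nu$ and contains one of those points. $\square$

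**Lemma 3 (Adaptive steps).** Every $v$ in the ball satisfies $\sum_{k\le T}\langle g_k,v_k-v\rangle\le3\varrho(\sum_{k\le T}\|g_k\|^2)^{1/2}$.

*Proof.* Discard initial zero losses, and let $\eta_k$ be the non-increasing step sizes. Then
$$\langle g_k,v_k-v\rangle\le\frac{\|v_k-v\|^2-\|v_{k+1}-v\|^2}{2\eta_k}+\frac{\eta_k}2\|g_k\|^2.$$
The first terms sum to at most $2\varrho^2/\eta_T$, and the second terms to at most $\varrho(\sum\|g_k\|^2)^{1/2}$. $\square$

**Lemma 4 (Multipliers from a primal oracle).** A $\lambda$-multiplier for $A$ can be computed from $2n$ values of $\psi_A$.

*Proof.* Let $h=\lambda/(2\sqrt n)$ and draw $v$ uniformly from $[-h,h]^n$. Let $\pi_i$ be the difference quotient of $\psi_A$ between the two points obtained by setting $v_i=\pm h$. Since $\psi_A$ is Lipschitz, $\pi_i=\mathbb E[\partial_i\psi_A(v)\mid(v_j)_{j\ne i}]$. Hence $\mathbb E\pi=\mathbb E\nabla\psi_A(v)$ and $\mathbb E\|\pi\|^2\le\mathbb E\|\nabla\psi_A(v)\|^2\le1$. Almost surely,
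$$\psi_A(e)\ge\psi_A(v)+\langle\nabla\psi_A(v),e-v\rangle\ge\psi_A(0)+\langle\nabla\psi_A(v),e\rangle-2\|v\|.$$
Taking expectations gives (3). $\square$

## Appendix B. Proof of Theorem 1

### B.1 A pathwise bound

Let $\zeta=\|\hat z-f(0)\|$ and $\zeta'=\|\hat V-\nabla f(0)\|_{\rm op}$. The algorithm calls $\operatorname{Jac}$ exactly $2T$ times. Let $\bar e$ be the average operator-norm error of those calls.

**Lemma 5.** Whatever the values of $\hat z$, $\hat V$ and the outputs of $\operatorname{Jac}$,
$$\frac1T\sum_{t=1}^T\Delta(y_t)\le\frac{7C}{2H}+4\zeta+2\zeta'+8\bar e .$$

*Proof.* **Step 1: initialization.** By (7) and (8), the function minimized by $y_1$ is uniformly within $C/2+\zeta+\zeta'$ of $\varphi$. Thus $\varphi(y_1)-\varphi^*\le C+2\zeta+2\zeta'$.

**Step 2: progress.** We use the progress inequality of Chayti and Fakhouri. Let $E_t=\|z_t-f(y_t)\|+\|V_t-\nabla f(y_t)\|_{\rm op}$. By (8), $m_{y_t}(x_t)\le\min m_{y_t}+2E_t$. Convexity of $m_{y_t}$ and (7) give
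$$\varphi(y_{t+1})\le\varphi(y_t)-\frac{\Delta(y_t)-2E_t}H+\frac C{2H^2}.$$
Summing over the $T=H^2$ steps,
$$\frac1T\sum_t\Delta(y_t)\le\frac{3C}{2H}+2\zeta+2\zeta'+\frac2T\sum_tE_t .$$

**Step 3: value errors.** Each $z_t$ is $\hat z$ plus at most $2H$ increments $\operatorname{Jac}(v')(v'-v)$. These follow a polygonal path from $0$ to $y_t$, have $\|v'-v\|\le1/H$, and use distinct calls from the epoch of $t$. By (7), an increment with Jacobian error $e$ differs from $f(v')-f(v)$ by at most $e/H+C/(2H^2)$. Therefore
$$\|z_t-f(y_t)\|\le\zeta+\frac CH+\frac1H\sum_{\text{calls in the epoch of }t}e .$$
The average of this bound over $t$ is $\zeta+C/H+2\bar e$. The average error of $V_t$ is at most $2\bar e$. Substituting both in Step 2 proves the lemma. $\square$

### B.2 Expectation

Lemma 1, applied conditionally on the past, bounds $\mathbb E\bar e$ and $\mathbb E\zeta'$ by $2\Sigma_gB^{-s_g}$. It bounds $\mathbb E\zeta$ by $2\Sigma_f(TB)^{-s_f}$. This proves (4).

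Given $N$, project $H_\circ$ onto $[1,\sqrt{N/3}]$ and round down to get $H$. Put $B=\lfloor N/(3H^2)\rfloor$. Then $H^2B\ge N/6$, and
$$\frac CH\lesssim\frac C{H_\circ}+\frac C{\sqrt N},\qquad \Sigma_gB^{-s_g}\lesssim\Sigma_g\Big(\frac{\max\{H_\circ,1\}^2}N\Big)^{s_g}.$$
Hence the right side of (4) is $\lesssim\mathcal R(N)$.

### B.3 High probability

Take $H\ge\ell$, and put $\nu=2\Sigma_gB^{-s_g}$ and $\varrho=C+12\nu$. The robust variant makes three changes.

**Anchor.** Let $\hat z$ and $\hat V$ be medians of $\ell$ means, each of $\lfloor TB/\ell\rfloor\ge B$ samples. Except with probability $2e^{-\ell/8}$, we have $\zeta\lesssim\Sigma_f(\ell/(TB))^{s_f}$ and $\zeta'\le12\nu$. Condition on such an anchor. Then $\|\hat V-\nabla f(x)\|_{\rm op}\le\varrho$ throughout $\mathcal X$.

**Safeguard.** Let $\operatorname{Jac}$ return $\hat V$ whenever its batch mean is farther than $2\varrho$ from $\hat V$ in operator norm. A replaced mean had error above $\varrho$, so replacement does not increase the error. Each error $e_i$ therefore lies in $[0,3\varrho]$ and has conditional mean at most $\nu$.

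Since $e^u\le1+2u$ on $[0,1]$, we obtain $\mathbb E\exp(\sum_ie_i/(3\varrho))\le\exp(4T\nu/(3\varrho))$. Thus, except with probability $e^{-\ell}$,
$$\bar e\le2\nu+\frac{3\varrho\ell}{2T}\lesssim\nu+\frac CH .$$

**Selection.** Draw $\ell$ iterates independently and uniformly. Except with probability $2^{-\ell}$, one of them has gap at most twice the average in Lemma 5.

Let $b=\lfloor TB/\ell^2\rfloor\ge B$. For each candidate $y$, form $\ell$ independent estimates of the pair $(f(y)-f(0),\nabla f(y))$. Each consists of $\frac1b\sum_{i=1}^b\tilde J(iy/b)y$ and the mean of $b$ Jacobian samples at $y$. In the norm $\|u\|+\|V\|_{\rm op}$, each has expected error at most $2\nu+C/(2b)$, by Lemma 1 and (7).

Take their median $(u,V)$, set $z=\hat z+u$, and compute $F(z,y)-\min_xF(z+V(x-y),x)$. Return the candidate for which this number is smallest. By Lemma 2 and (8), except with probability $\ell e^{-\ell/8}$, all these numbers are within $O(\zeta+\nu+C/b)$ of the true gaps.

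**Conclusion.** The variant makes at most $5TB$ queries and $T+1+\ell$ GLMO calls. It fails with probability at most $(\ell+4)e^{-\ell/8}\le8e^{-\ell/16}\le\delta$. Otherwise,
$$\Delta(\hat y)\lesssim\frac CH+\Sigma_gB^{-s_g}+\Sigma_f\Big(\frac\ell{TB}\Big)^{s_f}+\frac{C\ell^2}{TB}.$$
Project $H_\circ$ onto $[\ell,\sqrt{N/5}]$, round down to get $H$, and put $B=\lfloor N/(5H^2)\rfloor$. The calculation in B.2 now gives (5). $\square$

## Appendix C. Proof of Theorem 2

Write $W_k=\sum_{i\le k}a_i=k(k+1)(k+2)/3$ and $\gamma_k=a_k/W_k=3/(k+2)$. Then $W_ky_k=\sum_{i\le k}a_ix_i$. Set
$$M_k=M(y_{k-1}),\qquad Z_k=A_k-M_k,\qquad \xi_k=\tilde M_k-M_k,$$
with $M_0=M_1$ and $\tilde M_0=A_1$. Thus $R_k=Z_k-\xi_k$.

Let $\mathcal F_k$ be the history up to and including the choice of $x_k$. It determines $Z_k,w_k,p_k$ and $M_{k+1}$. Given $\mathcal F_k$, the noise $\xi_k$ is centered and independent of $\pi_k$, and $\mathbb E[\|\Omega_k\|^2\mid\mathcal F_k]\le8$.

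We will use $\lambda\le\Lambda$ and $C_J^2\le\lambda\Lambda T^{3/2}$. Together they give $C/T\le C_JT^{-3/4}\le\Lambda$.

### C.1 Reduction to three regrets

By (7),
$$\|W_kf(y_k)-W_{k-1}f(y_{k-1})-a_kM_k\bar x_k\|\le CW_k\gamma_k^2/2 .$$
Summing shows that $f(y_T)$ is within $O(C/T)$ of $W_T^{-1}\sum a_kM_k\bar x_k$. Since $F$ is jointly convex and Lipschitz,
$$\varphi(y_T)\le\frac1{W_T}\sum_ka_kF(A_k\bar x_k,x_k)+\frac1{W_T}\Big\|\sum_ka_kZ_k\bar x_k\Big\|+O(\Lambda).$$
Let $x^*$ minimize $\varphi$. Assumption 5 and (3) give
$$\varphi^*\ge F(M_k\bar x^*,x^*)\ge\psi_{A_k}(-Z_k\bar x^*)\ge F(A_k\bar x_k,x_k)-\mathbb E[\langle\pi_k,Z_k\bar x^*\rangle\mid\mathcal F_k]-\lambda .$$
Combine the last two displays, and use $\langle Z_k,\Omega_k\rangle=\langle\pi_k,Z_kw_k\rangle-\langle p_k,Z_k\bar x_k\rangle$. This gives
$$\mathbb E\varphi(y_T)-\varphi^*\le\frac{\mathbb E[I_A+I_w+I_p]}{W_T}+O(\Lambda), \tag{9}$$
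where
$$I_A=\sum_ka_k\langle Z_k,\Omega_k\rangle,\qquad I_w=\sum_ka_k\langle\pi_k,Z_k(\bar x^*-w_k)\rangle,$$
$$I_p=\Big\|\sum_ka_kZ_k\bar x_k\Big\|+\sum_ka_k\langle p_k,Z_k\bar x_k\rangle .$$
It remains to bound each of the three expectations by $O(\Lambda T^3)$.

### C.2 Noise and drift

Write $\xi_k=\xi_k^f+\xi_k^g$ for the value and Jacobian contributions. By Lemma 1, the conditional $r_i$-th moment of $\xi_k^i$ is at most $(3\Sigma_iB^{-s_i})^{r_i}$.

For the analysis only, put $\tau=\lambda T$. Let $\xi_k'$ be $\sum_i\xi_k^i\mathbf 1\{\|\xi_k^i\|\le\tau\}$ minus its conditional mean, and let $\xi_k''=\xi_k-\xi_k'$. Both are conditionally centered. We have $u^2\le\tau^{2-r}u^r$ for $0\le u\le\tau$, and $u\le\tau^{1-r}u^r$ for $u>\tau$. Since $T^{1-r_i}=(T^{-s_i})^{r_i}$, it follows that
$$\mathbb E\|\xi_k'\|^2\lesssim\lambda\Lambda T,\qquad \mathbb E\|\xi_k''\|\lesssim\Lambda. \tag{10}$$

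The last column of $M(y)-M(y')$ is
$$[f(y)-f(y')-\nabla f(y')(y-y')]-(\nabla f(y)-\nabla f(y'))y .$$
Its norm is at most $\frac32C\|y-y'\|$, so $M$ is $2C_J$-Lipschitz. For $1\le i<k$,
$$y_{k-1}-y_{i-1}=\frac1{W_{k-1}}\sum_{j=i}^{k-1}a_j(x_j-y_{i-1}),$$
which has norm at most $(k-i)\gamma_{k-1}$. As $M_0=M_1$, we conclude that
$$\|M_k-M_i\|\le\frac{6C_J(k-i)}{k+1}\qquad(0\le i<k). \tag{11}$$

### C.3 Size of the tracking error

Let $\omega_{k,0}=(1-\beta)^{k-1}$, and let $\omega_{k,i}=\beta(1-\beta)^{k-1-i}$ for $1\le i<k$. These weights sum to one, and $\sum_i\omega_{k,i}(k-i)=\sum_{j=0}^{k-1}(1-\beta)^j\le1/\beta$. Unrolling the update gives $Z_k=Z_k'+Z_k''$, where
$$Z_k''=\sum_{i<k}\omega_{k,i}\xi_i'',\qquad Z_k'=\sum_{i<k}\omega_{k,i}(\xi_i'+M_i-M_k)-\lambda\sum_{i=1}^{k-1}(1-\beta)^{k-i}\Omega_i .$$
By (10), $\mathbb E\|Z_k''\|\lesssim\Lambda$. Minkowski's inequality, (10) and (11) give
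$$v_k:=\mathbb E\|Z_k'\|^2\lesssim\lambda\Lambda T+\frac{C_J^2T}{k^2}+\lambda^2T\lesssim\lambda\Lambda T\Big(1+\frac{T^{3/2}}{k^2}\Big).$$
Since $1+\log T\lesssim\sqrt T$, we obtain
$$\sum_{k\le T}kv_k\lesssim\lambda\Lambda T^3,\qquad \sum_{k\le T}a_k^2\big(v_k+\mathbb E\|\xi_k'\|^2\big)\lesssim\Lambda^2T^6. \tag{12}$$

### C.4 The three regrets

**The matrix.** The update gives
$$Z_{k+1}'=(1-\beta)(Z_k'-\lambda\Omega_k)+(M_k-M_{k+1})+\beta\xi_k'.$$
The last term is centered given $\mathcal F_k$ and $\pi_k$. Also, $\|(1-\beta)P+Q\|^2\le\|P\|^2+\|Q\|^2/\beta$ by convexity. With (10) and (11), this yields
$$2\lambda\,\mathbb E\langle Z_k',\Omega_k\rangle\le v_k-v_{k+1}+O\Big(\lambda^2+\frac{C_J^2\sqrt T}{k^2}+\lambda\Lambda\Big).$$
Multiply by $a_k$ and sum. Summation by parts gives $\sum a_k(v_k-v_{k+1})\le2\sum kv_k$, which (12) bounds. The remaining terms sum to $O(\lambda\Lambda T^3+C_J^2T^{3/2})=O(\lambda\Lambda T^3)$. Finally, $\mathbb E\langle Z_k'',\Omega_k\rangle\le\sqrt8\,\mathbb E\|Z_k''\|\lesssim\Lambda$. Hence $\mathbb EI_A\lesssim\Lambda T^3$.

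**The primal vector.** Replacing $Z_k$ by $R_k$ does not change $\mathbb EI_w$. Apply Lemma 3 and split $R_k=(Z_k'-\xi_k')+(Z_k''-\xi_k'')$. Conditional independence of $\pi_k$ and $\xi_k$ gives
$$\begin{aligned}\mathbb EI_w&\lesssim\mathbb E\Big(\sum_ka_k^2\|R_k\|^2\|\pi_k\|^2\Big)^{1/2}\\&\le\Big(\sum_ka_k^2\,\mathbb E\|Z_k'-\xi_k'\|^2\Big)^{1/2}+\sum_ka_k\,\mathbb E\|Z_k''-\xi_k''\|\lesssim\Lambda T^3 .\end{aligned}$$

**The dual vector.** Replacing $Z_k$ by $R_k$ changes $\mathbb EI_p$ by at most $\mathbb E\|\sum a_k\xi_k\bar x_k\|$. This is $O(\Lambda T^3)$ by (10), (12) and orthogonality of the martingale differences $\xi_k'\bar x_k$. After the replacement, $I_p$ is the regret of $(p_k)$ against the best point of the unit ball. Lemma 3 bounds it by $3\sqrt2(\sum a_k^2\|R_k\|^2)^{1/2}$. The same splitting bounds its expectation by $O(\Lambda T^3)$.

Now (9) gives the general bound. If $B=1$ and $\lambda=T^{-s}$, then $s\le s_i\le1/2$ gives
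$$\Lambda\le(1+C_J^2+\Sigma_f^{r_f}+\Sigma_g^{r_g})\,T^{-s}.$$
If $\lambda$ is the right side of (6), then $\Lambda\le4\lambda$. $\square$

## Appendix D. Proof of Theorem 3

For $y\in\mathcal X$ and $\rho\in(0,1]$, define
$$f^{y,\rho}(x)=f(y)+\frac{f(y+\rho(x-y))-f(y)}\rho,\qquad \varphi^{y,\rho}(x)=F(f^{y,\rho}(x),x),$$
and let $G_\rho(y)=\varphi(y)-\min_{\mathcal X}\varphi^{y,\rho}\ge0$.

Difference quotients of convex functions are monotone. Hence Assumption 6 makes $G_\rho(y)$ non-increasing in $\rho$. By (7) and by joint convexity of $F$, respectively,
$$\Delta(y)\le G_\rho(y)+\frac{C\rho}2,\qquad \varphi(y+\rho(x-y))\le(1-\rho)\varphi(y)+\rho\,\varphi^{y,\rho}(x). \tag{13}$$
The second inequality implies $G_{1/2}(y)\le2(\varphi(y)-\varphi^*)$.

**Lemma 6 (Reducing the scale).** Let $x$ minimize $\varphi^{y,\rho}$ up to error $\alpha$. Put $y'=y+\rho(x-y)$ and $\bar\rho=2\rho-\rho^2$. Then $G_\rho(y')\le G_{\bar\rho}(y)+\alpha$.

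*Proof.* Let $g=\varphi(y)-\varphi^{y,\rho}(x)$. Then $g\ge G_{\bar\rho}(y)-\alpha$, and (13) gives $\varphi(y')\le\varphi(y)-\rho g$.

Let $x'$ minimize $\varphi^{y',\rho}$, and set $x''=[\rho(1-\rho)x+\rho x']/\bar\rho\in\mathcal X$. Since $y+\bar\rho(x''-y)=y'+\rho(x'-y')$,
$$\bar\rho f^{y,\bar\rho}(x'')=\rho(1-\rho)f^{y,\rho}(x)+\rho f^{y',\rho}(x').$$
Joint convexity now gives
$$\bar\rho\,[\varphi(y)-G_{\bar\rho}(y)]\le\rho(1-\rho)[\varphi(y)-g]+\rho\,[\varphi(y)-\rho g-G_\rho(y')].$$
Rearranging, $G_\rho(y')\le(2-\rho)G_{\bar\rho}(y)-g\le G_{\bar\rho}(y)+\alpha$. $\square$

Each map $f^{y,\rho}$ satisfies Assumption 6 and has a $C_J$-Lipschitz Jacobian. Three queries simulate its oracle. With $U$ uniform on $[0,1]$, return
$$\tilde f(y)+\tilde J\big(y+U\rho(x-y)\big)(x-y)\qquad\text{and}\qquad\tilde J\big(y+\rho(x-y)\big).$$
Both estimates are unbiased. For $r=\min\{r_f,r_g\}$, their errors have $L^r$ norm at most $\Sigma_f+\Sigma_g+C$.

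Let $J=\lceil\log_2N\rceil$ and $\rho_j=1-2^{-2^{-j}}$. Then $\rho_0=1/2$, $\rho_{j-1}=2\rho_j-\rho_j^2$ and $\rho_J\le1/N$. Run Algorithm 2 on $\varphi$ to get $y^0$. For $j=1,\dots,J$, run it on $\varphi^{y^{j-1},\rho_j}$ to get $x^j$, and set $y^j=y^{j-1}+\rho_j(x^j-y^{j-1})$.

Use $B=1$ and $T=\lfloor N/(3J+3)\rfloor-1$ in every run. By (6), the optimization error $\alpha_j$ of run $j$ satisfies
$$\mathbb E\alpha_j\lesssim(C_J+\Sigma_f+\Sigma_g)(\log N/N)^s.$$
Lemma 6 and (13) give $\Delta(y^J)\le2\alpha_0+\sum_{j=1}^J\alpha_j+C/(2N)$. Take $\hat y=y^J$. $\square$

## Appendix E. Proof of Theorem 4

Throughout, $\mathcal X$ is the centered ball of radius $1/2$. Query $t$ uses an independent variable $\xi_t\sim\mathrm{Bernoulli}(p)$, and $S_t=\sum_{i\le t}\xi_i$. The variable $\xi_t/p-1$ is centered and has $L^r$ norm at most $2p^{1/r-1}$. It vanishes if $p=1$.

### E.1 The chain

Let $\Psi(t)=3a^2-2a^3$, where $a=\min\{1,(t-1)_+\}$. Then $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$. Also $0\le\Psi'\le3/2$, and $\Psi'$ is 6-Lipschitz.

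Let $\Phi(t)=\int_{-\infty}^t(1-\Psi(|u|-1))\,du$. Then $0\le\Phi\le6$, $\Phi'=1$ on $[-2,2]$, and $\Phi'=0$ outside $(-3,3)$. For $w\in\mathbb R^T$, with $w_0:=2$, set
$$h(w)=\sum_{j=1}^T\Big[\int_0^{-w_j}\Psi(u)\,du-\Psi(w_{j-1})\Phi(w_j)\Big].$$
Its partial derivatives satisfy
$$-\partial_jh=\Psi(-w_j)+\Psi(w_{j-1})\Phi'(w_j)+\Psi'(w_j)\Phi(w_{j+1}),$$
with the last term absent for $j=T$. All three terms are non-negative. This gives three properties.

- **(a)** $\nabla h$ is 42-Lipschitz. Indeed, $\partial_jh$ is 39-Lipschitz in $w_j$ and $\frac32$-Lipschitz in each neighboring coordinate.
- **(b)** $\langle\nabla h(w),w\rangle\ge-3\sqrt T\|\nabla h(w)\|$. Indeed, $\partial_jh\le0$, with equality when $w_j\ge3$.
- **(c)** If $w_T<2$, then $\|\nabla h(w)\|\ge1$. Indeed, the first $j$ with $w_j<2$ has $-\partial_jh\ge\Psi(-w_j)+\Phi'(w_j)\ge1$.

### E.2 The samples

Let $0<\eta\le1/(6\sqrt T)$. Choose a $C^1$ function $\phi$ with $\phi(t)=t$ on $[-\eta,\eta]$, $|\phi|\le2\eta$ and $|\phi'|\le1$. Define
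$$b_j(w)=\Psi(w_{j-1})\prod_{i\ge j}\big(1-\Psi(2|w_i|)\big),\qquad q(w)=\sum_{j=1}^Tb_j(w)\phi(w_j),$$
$$\tilde h(w;\xi)=h(w)-(\xi/p-1)\,q(w).$$
If $b_j(w)>0$, then $w_{j-1}>1$ and $|w_i|<1$ for all $i\ge j$. So at most one $b_j$ is positive at any point. The others attain their minimum there and have zero gradient. Every partial derivative of $b_j$ is bounded by 3. Therefore
$$|q|\le2\eta,\qquad\|\nabla q\|\le1+6\eta\sqrt T\le2. \tag{14}$$

**Lemma 7.** On the open set $O_S=\{w:|w_i|<\eta\text{ for all }i>S\}$, the function $\tilde h(\cdot;\xi)$ depends only on coordinates with index at most $S+\xi$.

*Proof.* On $O_S$, the summands of $h$ and $q$ with $j\ge S+2$ vanish. The factors $1-\Psi(2|w_i|)$ with $i>S$ equal one. So the summands with $j\le S$ depend only on $w_1,\dots,w_S$. The summands with $j=S+1$ are $-\Psi(w_S)(\Phi(0)+w_{S+1})$ in $h$ and $\Psi(w_S)w_{S+1}$ in $q$. When $\xi=0$, we have $\tilde h=h+q$, and $w_{S+1}$ cancels. $\square$

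### E.3 The embedding

Let $U\in\mathbb R^{d\times T}$ have independent $\mathcal N(0,1/d)$ entries and columns $u_j$. For $\epsilon>0$, set
$$w(x)=16\sqrt T\,U^\top x,\qquad f(x)=\frac\epsilon{\sqrt T}h(w(x)),\qquad\tilde f(x;\xi)=\frac\epsilon{\sqrt T}\tilde h(w(x);\xi).$$
Take $F(u,x)=u$ and $\tilde J=\nabla\tilde f$.

Let $\mathcal E$ be the event that all singular values of $U$ lie in $[1/2,2]$. Its probability tends to one as $d\to\infty$. On $\mathcal E$, property (a) and (14) show that Assumptions 1–4 hold provided that
$$\epsilon\le\frac C{43008\sqrt T},\qquad\text{and either }\ p=1\ \text{ or }\ \epsilon\le\frac{\Sigma_gp^{s_g}}{128}. \tag{15}$$
Here we choose $\eta$ small enough that $4\epsilon\eta p^{-s_f}\le\Sigma_f$, which gives the value moment bound.

On $\mathcal E$, whenever $w_T(x)<2$, properties (b) and (c) give
$$\Delta(x)=\langle\nabla f(x),x\rangle+\tfrac12\|\nabla f(x)\|\ge(-3+4)\,\epsilon\,\|\nabla h(w(x))\|\ge\epsilon. \tag{16}$$

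**Lemma 8.** Every algorithm satisfies $\mathbb P(|w_T(\hat y)|<\eta)\ge\mathbb P(S_N<T)-64T^2(N+1)/(\eta^2d)$.

*Proof.* Treat $\hat y$ as query $x_{N+1}$. Consider a modified run with the same value answers, in which the gradient answer at time $t$ is
$$16\epsilon\sum_{j\le\min\{S_t,T\}}\partial_j\tilde h(w(x_t);\xi_t)\,u_j .$$
Fix $j$. Condition on the algorithm's random seed, all the $\xi_t$, and all columns other than $u_j$. Let $t_j$ be the largest $t\le N+1$ with $S_{t-1}<j$.

Each answer at a time $t<t_j$ depends on $u_j$ only through $\langle u_j,x_t\rangle$. Apply Gram–Schmidt to $x_1,\dots,x_{t_j}$. Each new unit vector is determined by the inner products of $u_j$ with the earlier ones. Its own inner product with $u_j$ is therefore conditionally $\mathcal N(0,1/d)$.

It follows that the projection of $u_j$ onto the span of these queries has expected squared norm at most $(N+1)/d$. For $t\le t_j$, the coordinate $|w_j(x_t)|$ is at most $8\sqrt T$ times the norm of this projection.

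By Markov's inequality and a union bound over $j$, we have $w(x_t)\in O_{S_{t-1}}$ for all $t\le N+1$, except with probability $64T^2(N+1)/(\eta^2d)$. On this event, Lemma 7 and induction on $t$ show that the modified and true runs coincide. If also $S_N<T$, then $|w_T(\hat y)|<\eta$. $\square$

Combine Lemma 8 with (16) and average over $U$. Some fixed $U$ in $\mathcal E$ then satisfies
$$\mathbb P(\Delta(\hat y)\ge\epsilon)\ge\mathbb P(S_N<T)-o(1)\qquad(d\to\infty). \tag{17}$$

### E.4 Proof of (ii)

A sum of at most four terms is at most four times its largest term. In both parts it therefore suffices to treat each term separately.

Take $p=\log(1/\delta)/(8N)\le1/4$. Then $\mathbb P(S_N=0)\ge e^{-2pN}=\delta^{1/4}>2\delta$.

**Jacobian noise.** Use the embedding with $T=1$, replacing $h$ by $-w_1$ and $q$ by $\phi(w_1)$. Then $f$ is affine, and (14) and Lemmas 7 and 8 still hold. On $\mathcal E$, the condition $|w_1(x)|<\eta$ gives $\Delta(x)\ge(4-\eta)\epsilon\ge\epsilon$. So (17) applies with $\epsilon=\Sigma_gp^{s_g}/128$, and its right side exceeds $\delta$ for large $d$.

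**Value noise.** Take $d=1$, $F(u,x)=|u|$ and $\epsilon=\Sigma_fp^{s_f}/2$. Consider the two instances
$$f_\pm(x)=2\epsilon x\pm\epsilon,\qquad\tilde f_\pm(x;\xi)=2\epsilon x\pm\epsilon\xi/p .$$
Both satisfy Assumptions 1–4. Their objectives $\epsilon\pm2\epsilon x$ have minimum zero on $\mathcal X$ and sum to $2\epsilon$. When $S_N=0$, the two runs coincide. Hence, on one of the instances, the error is at least $\epsilon$ with probability at least $\mathbb P(S_N=0)/2>\delta$.

### E.5 Proof of (i)

Part (ii) with $\delta=1/4$ gives the last two terms of $\mathcal R(N)$.

For the other two, take $1\le T\le2N$ and $p=T/(2N)$. Markov's inequality gives $\mathbb P(S_N<T)\ge1/2$, so the right side of (17) exceeds $1/4$ for large $d$.

- With $T=2N$, we have $p=1$, and (15) allows $\epsilon\asymp C/\sqrt N$. This is the first term.
- If $1\le H_\circ\le\sqrt N$, take $T=\lceil H_\circ^2\rceil$. Since $C/H_\circ=\Sigma_g(H_\circ^2/N)^{s_g}$, condition (15) allows $\epsilon\asymp C/H_\circ$. This is the second term.

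If $H_\circ>\sqrt N$, the second term is smaller than the first. If $H_\circ<1$, it is smaller than the third. This covers all cases. $\square$
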